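# What Strict Topology Preservation Guarantees in 3D: Isotopy up to Trivial Handles

Claude

*Autonomous unpublished manuscript*

## Abstract

For 2D images, a vanishing Topograph loss guarantees that the intersection of prediction and label includes into their union as a homotopy equivalence. We determine what this guarantee implies in 3D when it is imposed on both foreground and background. Prediction and label always become ambient isotopic after trivial handles are added to their boundaries. No smallness assumption on the errors is needed. For knots, links and unknotted networks of any genus, no handles are needed either. In general, however, the handles cannot be omitted. We construct voxel images, each bounded by a single surface of arbitrarily large genus $g$, that satisfy the guarantee but are not isotopic until at least $g/40$ handles are added. Consequently, no homotopy invariant of the intersection–union diagrams can certify isotopy for all 3D segmentations.

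## 1 Introduction

A segmentation of a volume can have the correct Betti numbers, and even the correct homotopy type, while its vessels or fibers are knotted or linked incorrectly. The natural standard of correctness is *ambient isotopy*: a deformation of the surrounding space should carry the prediction $P$ to the ground truth $G$.

Lux et al. (2025) compare $P$ and $G$ through the inclusion $P\cap G\hookrightarrow P\cup G$. Their Topograph loss certifies that this map is a homotopy equivalence, and their DIU metric measures its defect in homology. Their argument is planar. They leave 3D open, and Berger et al. (2026) still list the method as unavailable there. Any extension raises the question of what the guarantee itself is worth in 3D.

The foreground alone is not enough. A locally knotted tube running once through an unknotted solid torus includes into it as a homotopy equivalence. We therefore call $(P,G)$ **strict** if both inclusions

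$$P\cap G\hookrightarrow P\cup G,\qquad (P\cup G)^c\hookrightarrow (P\cap G)^c$$

are homotopy equivalences.

**Our contribution.** We prove that in 3D, strictness

1. forces $P$ and $G$ to be ambient isotopic after adding trivial handles (Theorem 2.3);
2. forces ambient isotopy itself under a condition on the label alone, which covers knots, links and unknotted networks (Theorem 2.3);
3. does not force ambient isotopy in general, and can leave a number of handles linear in the genus (Theorem 3.1).

Dimension three is the borderline case. Strict pairs are always isotopic in dimension two and need not be homeomorphic in dimension four (Section 2.4).

**Related Work.** Betti matching gives homological guarantees in 3D (Stucki et al., 2024). The guarantee of clDice concerns the homotopy types of foreground and background (Shit et al., 2021). Conditions on the fundamental groups of both phases go back to digital topology (Kong & Rosenfeld, 1989).

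The closest isotopy criterion is that of Chazal & Cohen-Steiner (2005), which assumes that one surface lies in a product thickening of the other. We assume no product structure. Bellettini et al. (2019) classify surfaces using the surface group and its maps to both sides, whereas strictness supplies no map between the boundary surfaces. Part (a) of Theorem 2.3 is a form of the uniqueness of compact cores (McCullough et al., 1985). Our proof of the embedded statements uses the compression bodies of Bonahon (1983).

The counterexamples exploit the gap between generators and handles of a 3-manifold. The relation in Lemma 3.4 adapts an idea from the two-generator graph manifolds of Weidmann (2003), and finger moves are a standard device of surgery theory. Johnson (2008b) found non-isotopic Heegaard splittings of Seifert manifolds whose generators are Nielsen equivalent on both sides. Here both equivalences must be realized by one nested position, inside $S^3$.

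## 2 Method

In 2D, an error component of a strict pair can be pushed across. In 3D it need not be a product. We instead enlarge it to a manifold in which its two boundary surfaces are Heegaard surfaces.

### 2.1 Strict pairs

We work in the PL category. A *region* is a compact 3-dimensional submanifold $A\subset S^3$, and $A^c$ is the closure of its complement. We always assume that $P$, $G$, $P\cap G$ and $P\cup G$ are regions.

For images, we follow Lux et al.: close the domain to a sphere, and thicken the predicted and true foregrounds by $\epsilon$ and $2\epsilon$ in the maximum norm, with $\epsilon<1/4$. All four sets are then preserved when a coordinate moves towards its nearest integer. Their boundaries are therefore locally graphs in a diagonal direction, so they are regions.

*Adding a trivial handle* to $A$ means taking the connected sum of $(S^3,A)$ with $(S^3,\text{unknotted solid torus})$ at a point of $\partial A$. Up to isotopy, the result depends only on the boundary component used.

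A *compression body* $V$ is built from $\Sigma\times[0,1]$, with $\Sigma$ closed, connected and orientable, by attaching 2-handles on one side and capping some of the resulting spheres. The untouched side is $\partial_+V$, and the remaining boundary is $\partial_-V$. Capping all spheres in $\partial_-V$ gives an aspherical manifold $\hat V$. The group $\pi_1V$ is the free product of a free group and the groups of the components of $\partial_-V$. The map $\pi_1\partial_+V\to\pi_1V$ is onto.

A *Heegaard splitting* $(V,W)$ of $M$ is an ordered decomposition into compression bodies with $V\cap W=\partial_+V=\partial_+W$. *Stabilizing* it means adding a trivial handle to this surface. By the Reidemeister–Singer theorem, two splittings inducing the same partition of $\partial M$ have isotopic stabilizations. Splittings of $S^3$ of equal genus are isotopic (Waldhausen, 1968b).

**Lemma 2.1.** *If $(P,G)$ is strict, so are $(P,P\cup G)$ and $(G,P\cup G)$.*

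*Proof.* Put $I=P\cap G$ and $U=P\cup G$. Pass to the universal cover $\tilde U$ of a component of $U$, and denote preimages by tildes. Then $\tilde I$ is connected and simply connected, and
$$H_*(\tilde P,\tilde I)\oplus H_*(\tilde G,\tilde I)\cong H_*(\tilde U,\tilde I)=0 .$$
So $\tilde P$ and $\tilde G$ are connected, and van Kampen's theorem gives $\pi_1\tilde P*\pi_1\tilde G=1$. By Whitehead's theorem, $I\to P$ and $I\to G$ are homotopy equivalences. Hence so are $P\to U$ and $G\to U$. The same argument applies to the open complements. ∎

After shrinking the smaller region along a collar, it thus suffices to study strict pairs $A\subset\operatorname{int}B$.

### 2.2 Error components and Heegaard splittings

**Proposition 2.2.** *Let $A\subset\operatorname{int}B$ be strict. The components $C_i$ of $B\cap A^c$ lie in the interiors of disjoint regions $M_i$ such that*
$$(V_i,W_i)=(M_i\cap A,\;M_i\cap A^c),\qquad (V_i',W_i')=(M_i\cap B,\;M_i\cap B^c)$$
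*are Heegaard splittings of $M_i$ with the same genus and boundary partition. Their four compression bodies are $\pi_1$-injective in $A$, $A^c$, $B$ and $B^c$, respectively.*

*Proof. Step 1: matching the surfaces.* Put $\Sigma_i=C_i\cap A$ and $\Sigma_i'=C_i\cap B^c$. Excision gives $H_*(C_i,\Sigma_i)=H_*(C_i,\Sigma_i')=0$. Thus $\Sigma_i$ and $\Sigma_i'$ are nonempty, connected and of equal genus. As $i$ varies, they list the components of $\partial A$ and $\partial B$.

*Step 2: compressing.* Start with disjoint collars $V_i$ of the $\Sigma_i$ in $A$, and let $A_0$ be the closure of the rest of $A$. While $\partial A_0$ has a compressing disk in $A_0$, transfer a neighborhood of that disk to the adjacent $V_i$. The sum of the squared genera of the components of $\partial A_0$ decreases, so this process stops.

Each $V_i$ is now a compression body. Put $V_i'=V_i\cup C_i$. By the loop theorem, each component of $\partial_-V_i$ is $\pi_1$-injective in $A_0$. It is therefore $\pi_1$-injective in $A$, in $B$, and in $V_i'$.

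These surfaces decompose each component of $A$, and the corresponding component of $B$, as graphs of groups with the same graph and the same edge groups. The vertex maps $\pi_1V_i\to\pi_1V_i'$ are injective, because $\pi_1V_i$ injects into $\pi_1A\cong\pi_1B$. The other vertex maps are identities. Hence reduced words map to reduced words of the same length. An element of $\pi_1V_i'$ must then come from a word of length zero, so $\pi_1V_i\to\pi_1V_i'$ is an isomorphism. By Step 1, the inclusion is also an isomorphism on homology.

*Step 3: $V_i'$ is a compression body.* Drop the index. Cap the spheres of $\partial_-V$ with the complementary balls that they bound in $S^3$, obtaining $\hat V\subset\hat V'\subset S^3$. The remaining components $F_1,\dots,F_m$ of $\partial_-V$ give a basis of $H_2(\hat V')$.

Since $\hat V$ is aspherical, Step 2 shows that $H_2(\hat V')\to H_2(\pi_1\hat V')$ is injective. Every sphere in $\hat V'$ is therefore null-homologous, so it has all of $\partial\hat V'$ on one side. It bounds a ball on the other side. Thus $\hat V'$ is irreducible and, having boundary, aspherical.

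Compress $\Sigma'$ maximally in $\hat V'$ and fill in the spheres that arise. This gives a compression body $V''$ whose negative boundary is incompressible. Let $S$ be a component of $\partial_-V''$, and let $Z\subset\hat V'$ be the part it cuts off away from $\Sigma'$.

By the Kurosh subgroup theorem, $\pi_1S$ is conjugate into some $\pi_1F_j$. Its index $\delta$ there is finite, since subgroups of infinite index are free. So $S$ is homotopic to a $\delta$-fold cover of $F_j$, and
$$\delta[F_j]=\pm[S]=\pm\sum_{F_l\subset Z}[F_l].$$
It follows that $\delta=1$ and $\partial Z=S\sqcup F_j$. Disjoint homotopic incompressible surfaces in an irreducible manifold are parallel (Waldhausen, 1968a, Proposition 5.4), so $Z$ is a product. Hence $\hat V'$ is $V''$ with collars attached. Both $\hat V'$ and $V'$ are compression bodies.

*Step 4: the background.* Apply Steps 2 and 3 to $B^c\subset A^c$. This gives disjoint compression bodies $W_i'\subset B^c$ such that each $W_i=W_i'\cup C_i$ is a compression body. Set $M_i=V_i\cup C_i\cup W_i'$. ∎

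### 2.3 Topological guarantees of strictness

**Theorem 2.3.** *Let $(P,G)$ be a strict pair in $S^3$.*

*(a) $P$ is homeomorphic to $G$, and $P^c$ is homeomorphic to $G^c$.*

*(b) For some $s$, adding $s$ trivial handles to every boundary component of $P$ and of $G$ gives ambient isotopic regions.*

*(c) Suppose that for each component $\Sigma$ of $\partial G$, either $\pi_1\Sigma$ injects into one of $\pi_1G$ and $\pi_1G^c$, or its images in both are free. Then $P$ and $G$ are ambient isotopic.*

*Proof.* First consider a nested pair as in Proposition 2.2.

(a) Both $V_i$ and $V_i'$ are connected oriented manifolds obtained from a collar of $\partial_-V_i$ by attaching the same number of 1-handles. They are homeomorphic relative to $\partial_-V_i$. Extending by the identity gives $A\cong B$. The complements are treated alike.

(b) Cap the boundary spheres of $M_i$ to obtain $\hat M_i\subset S^3$. After enough stabilizations, its two splittings are isotopic. So an orientation-preserving homeomorphism of $\hat M_i$, fixed on the boundary, carries one to the other.

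Each capping ball and its image lie on the same side of the second splitting. By the disk theorem, we can arrange that the homeomorphism fixes these balls. It then restricts to $M_i$ and extends by the identity to $S^3$. Do this for all $i$. Every orientation-preserving homeomorphism of $S^3$ is isotopic to the identity, which proves (b).

(c) The images of $\pi_1\Sigma_i$ are $\pi_1V_i$ and $\pi_1W_i$. The hypothesis for $\Sigma_i$ therefore means that one of the following cases holds. By the proof of (a), it holds for $\Sigma_i$ exactly when it holds for $\Sigma_i'$.

*Case 1: $\hat V_i$ or $\hat W_i$ is a product.* Then $\Sigma_i$ and $\Sigma_i'$ are parallel to the same component of $\partial\hat M_i$.

*Case 2: both are handlebodies.* Then $\hat M_i$ is a closed submanifold of $S^3$, so it equals $S^3$, and Waldhausen's theorem applies.

In either case the splittings are already isotopic, and the argument for (b) needs no handles.

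For a general pair, apply the nested case to $G\subset P\cup G$ and then to $P\subset P\cup G$, using Lemma 2.1. ∎

The hypothesis of (c) holds whenever all boundary components have genus at most one. This covers arbitrary knots and links, including nested ones. It also holds whenever all components of both phases have free fundamental group, as for an unknotted network of any genus. In particular, strictness distinguishes a trefoil from its mirror image, although their foregrounds and backgrounds are homeomorphic.

### 2.4 Other dimensions

In $S^2$, Lemma 2.1 and Step 1 apply unchanged. Each $C_i$ is a planar surface with two boundary circles, hence an annulus. Strict pairs are therefore isotopic.

In $S^4$ there is a compact contractible submanifold $G$ with contractible complement and non-simply-connected boundary (Mazur, 1961). A small ball $P\subset G$ forms a strict pair with it, but $P$ and $G$ are not homeomorphic.

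## 3 Counterexamples

**Theorem 3.1.** *There are strict pairs $P\subset G$ of 3D voxel images, with $\partial P$ and $\partial G$ connected and of arbitrarily large genus $g$, with the following property. If $0\le s<g/40$ trivial handles are added to each, no homeomorphism of $S^3$ carries one result to the other.*

The proof constructs a splitting that behaves algebraically like a stabilization but is not one. Connected sums with it make different splittings strictly comparable while keeping them geometrically distinct.

**Notation.** In this section, manifolds are oriented and have no boundary spheres. Let $\mathcal T$ be the genus one splitting of $S^3$, and let $n\mathcal C$ denote the connected sum of $n$ copies of a splitting $\mathcal C$.

For splittings $\mathcal H_i=(V_i,W_i)$ of $M$ with the same boundary partition, write $\mathcal H_1\preceq\mathcal H_2$ if they can be isotoped so that their surfaces are disjoint and $V_1\subset V_2$ and $W_2\subset W_1$ are homotopy equivalences.

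A *spine* of $V$ is the union of $\partial_-V$ and a graph, such that $V$ is a regular neighborhood of this union. Our graphs consist of one interior vertex, some loops, and one edge leading to each component of $\partial_-V$. *Sliding* an edge $e$ around a loop $u$ in the rest of the spine gives a new spine, with $e$ replaced by $ue$.

### 3.1 An algebraic criterion for strictness

Choose disjoint spines $\Gamma$ of $V_1$ and $\Delta$ of $W_2$, with vertices $v$ and $w$. Edges of $\Gamma$ are denoted $e$, and edges of $\Delta$ are denoted $d$. Fix a path $\omega$ from $v$ to $w$ to identify the two based fundamental groups of $M$ with one group $\pi$. Put $\Lambda=\mathbb Z\pi$, with involution $\bar g=g^{-1}$, and
$$X=\pi_1(M\setminus\Delta,v),\quad R=\ker(X\to\pi),\qquad Y=\pi_1(M\setminus\Gamma,w),\quad Q=\ker(Y\to\pi).$$

Both maps to $\pi$ are onto. The kernels are normally generated by the right-handed meridians $m_d\in R$ and $m_e\in Q$, based using $\omega$ and the respective edge. Conjugation makes $R^{\rm ab}$ and $Q^{\rm ab}$ left $\Lambda$-modules. Square brackets denote classes in these modules.

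Call a homeomorphism $f$ of $M$ *admissible* if it is isotopic to the identity relative to $\partial M\cup\{v,w\}$ and $f(\Gamma)\cap\Delta=\emptyset$. It defines elements
$$r_e=f(e)\,e^{-1}\in R,\qquad q_d=f^{-1}(d)\,d^{-1}\in Q .$$
These determine the maps $\phi_f:\pi_1\Gamma\to X$ and $\psi_f:\pi_1\Delta\to Y$ induced by $f$ and $f^{-1}$. If both maps are isomorphisms, then $\mathcal H_1\preceq\mathcal H_2$. Indeed, take thin neighborhoods of $f(\Gamma)$ and $\Delta$ as $V_1$ and $W_2$, and use asphericity.

**Lemma 3.2.** *Families $r_e\in R$ and $q_d\in Q$ arise from an admissible $f$ if and only if there are $h_{ed}\in\Lambda$ with*
$$[r_e]=\sum_d h_{ed}[m_d],\qquad [q_d]=\sum_e \overline{h_{ed}}\,[m_e].\tag{1}$$

*Proof.* During a generic isotopy $f_t$, the families change only when some $f_t(e)$ crosses some $d$. Let $g\in\pi$ be the loop that follows $f_t(e)$ to the crossing and returns along $d$ and $\omega$. The change is
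$$r_e\mapsto a\,m_d^{\pm1}a^{-1}r_e,\qquad q_d\mapsto b\,m_e^{\pm1}b^{-1}q_d,\tag{2}$$
where $a\in X$ maps to $g$ and $b\in Y$ maps to $g^{-1}$. The two signs agree, since exchanging the two strands also reverses their relative velocity. Summing over the crossings gives (1).

For the converse, we first show that (2) can be realized from any admissible $f$, with either sign and *any* $a,b$ having inverse images in $\pi$. Push a finger of $f(e)$ along an arc $\gamma$ and across $d$. The choice of clasp sets the sign. The class of $\gamma$ in $M\setminus\Delta$ determines $a$, and its class in $M\setminus f(\Gamma)$ determines $b$.

Choose $\gamma$ to give the required $a$. The error in $b$ then lies in $Q$, so it can be corrected by inserting into $\gamma$ lassos around edges of $f(\Gamma)$. These lassos can be chosen to avoid $\Delta$ and to be null-homotopic in $M\setminus\Delta$. They leave $a$ unchanged. General position makes $\gamma$ embedded.

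Given (1), we can thus reach the required classes in $R^{\rm ab}$ and $Q^{\rm ab}$. To correct the elements themselves, perform two moves with opposite signs, using $(a,b)$ and $(ra,b)$ with $r\in R$. Their effects on $q_d$ cancel. They multiply $r_e$ by a commutator of $r$ with $am_d^{\pm1}a^{-1}$, or, in the other order, by its inverse.

These commutators generate $[R,R]$. Indeed, they form a conjugation-invariant set, modulo which all generators $am_da^{-1}$ of $R$ are central in $R$. So each $r_e$ can be corrected without changing anything else. The same holds for each $q_d$. ∎

### 3.2 Virtual handles

When $\Gamma$ and $\Delta$ are spines of the two sides of a single splitting, we have $X=\pi_1\Gamma$ and $Y=\pi_1\Delta$. A **virtual handle** is a pair of loop edges $y\subset\Gamma$ and $z\subset\Delta$, both null-homotopic in the manifold, such that
$$[m_z]=[y]\in R^{\rm ab},\qquad [m_y]=[z]\in Q^{\rm ab}.$$
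The two cores of $\mathcal T$, oriented with linking number $+1$, are an example.

**Proposition 3.3.** *Let $\mathcal H_1,\mathcal H_2$ be splittings of $M_0$ such that $\mathcal H_1\#n\mathcal T$ and $\mathcal H_2\#n\mathcal T$ are isotopic. If $\mathcal C$ has a virtual handle, then*
$$\mathcal H_1\#n\mathcal C\preceq\mathcal H_2\#n\mathcal C .$$

*Proof.* Make $\mathcal H_1$ and $\mathcal H_2$ agree in a small ball, and form all sums there. Spines of a sum can be taken to be wedges of spines of the summands. The groups $X$ and $Y$ are then the corresponding free products, and the meridians are those of the summands. Use the subscript $0$ for $M_0$.

First take the sum with $n\mathcal T$, with cores $y_i,z_i$. Here
$$X=X_0*F(y_1,\dots,y_n),\qquad Y=Y_0*F(z_1,\dots,z_n).$$
Choose an isotopy from the first splitting to the second, supported in the interior. Each side surjects onto $\pi_1M_0$. So $v$ and $w$ can be returned to their positions within the respective sides, along paths that make their total tracks null-homotopic. The isotopy can then be deformed to fix them.

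Its endpoint $f$ is admissible, and $\phi_f,\psi_f$ are isomorphisms. Lemma 3.2 gives a corresponding solution $(r_e,q_d,h_{ed})$ of (1).

Now take the sum with $n\mathcal C$, and let $y_i,z_i$ denote its virtual handles. The previous groups $\pi_1\Gamma$ and $X$ acquire one common additional free factor, carried by the other new edges. The same is true of $\pi_1\Delta$ and $Y$.

Since $y_i$ and $z_i$ are null-homotopic, the inclusions of the previous groups are compatible with $\pi_1M_0\subset\pi$. By the definition of a virtual handle, they send each meridian class to the corresponding meridian class. The previous solution therefore still satisfies (1), once we extend it by $r_e=q_d=1$ and $h_{ed}=0$ on the other new edges.

Lemma 3.2 realizes this solution. The two resulting maps are free products of the previous isomorphisms with identities, so they are isomorphisms. ∎

### 3.3 A virtual handle that is not a stabilization

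**Lemma 3.4.** *There is a nonsplit two-component link whose exterior $K$ has the following properties.*

*(a) $K$ has a genus three splitting $\mathcal K=(V,W)$ with $\partial K\subset V$, and a spine of $V$ has a loop edge that is null-homotopic in $K$.*

*(b) Every splitting of $K$ with $\partial K$ on one side has genus at least three.*

*Proof.* Place a trefoil on the standard torus. Its group is $\langle\alpha,\beta\mid\alpha^2=\beta^3\rangle$, where $\alpha$ and $\beta$ are the cores of the two solid tori. With suitable orientations, $\mu=\beta^{-1}\alpha$ is a meridian. The central element $c=\alpha^2$ is a longitude, homologous to $6\mu$.

Let $\mathcal A$ be an annulus along the trefoil with framing $x=\mu c$, and let $K$ be the exterior of $\partial\mathcal A$. The linking number is $\pm7$, so the link is nonsplit and $K$ is irreducible with incompressible boundary. Join the two boundary tori by a spanning arc $\tau$ of $\mathcal A$. Based on $\tau$, their groups are $\langle\mu_1,x\rangle$ and $\langle\mu_2,x\rangle$, where $\mu_1\mu_2=\mu$.

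(a) Attach the core $\beta$ to $\tau$ by a radial arc. This is a standard unknotting tunnel of the trefoil. Cutting the exterior of $\partial\mathcal A\cup\tau\cup\beta$ along the disk $\mathcal A\setminus\tau$ therefore gives a genus two handlebody. Hence $\partial K\cup\tau\cup\beta$ is a spine of a genus three splitting.

Put $t=c^2\beta$. Since $\mu\cdot\beta\mu\beta^{-1}=\beta^{-1}\alpha^2\beta^{-1}=\beta$, we have
$$x\cdot txt^{-1}=t.\tag{3}$$

We now make three slides. The element $c=(\mu_1\mu_2)^{-1}x$ is carried by $\partial K\cup\tau$, so first slide the loop edge until it represents $t$. Next slide the edge leading to the second torus around this loop. The spine without its loop edge now carries both $x$ and $txt^{-1}$. By (3), a final slide makes the loop edge null-homotopic.

(b) Eudave-Muñoz & Uchida (1996) classify the relevant tunnel number one links, but we argue directly. The genus is at least two, so suppose it equals two. Then $W$ is a handlebody, and $V$ consists of two torus collars joined by one 1-handle.

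The cocore of that handle is the only essential disk of $V$ up to isotopy. An essential disk of $W$ disjoint from it would either compress a boundary torus or give a sphere separating the two tori. Both are impossible, so the splitting is strongly irreducible.

A strongly irreducible Heegaard surface can be isotoped to meet a properly embedded incompressible surface in curves essential in both (Schultens, 2000, Lemma 6). Do this for $\mathcal A\cap K$, with as few curves as possible. The annulus cannot lie in $V$, because its ends represent nontrivial elements of different free factors of $\pi_1V$. So $\mathcal A\cap W$ contains an incompressible annulus with core $x$. By minimality, this annulus is not boundary parallel.

Boundary compressing it gives an essential disk of $W$ disjoint from it. This disk cuts $W$ into one or two solid tori. Hence $x$ is conjugate to $r^j$, where $r$ belongs to a generating pair of $\pi_1K$.

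In $H_1(K)=\mathbb Z^2$, the class of $r$ is primitive and $x=7(\mu_1+\mu_2)$. So $j=\pm7$. Filling in one link component and killing $c$ maps $\pi_1K$ to $\mathbb Z_2*\mathbb Z_3$ and sends $x$ to $\beta^{-1}\alpha$. This word is cyclically reduced of length two, so it is not a proper power. This is a contradiction. ∎

**Enlarging link exteriors.** The next construction will make the final boundary surfaces connected.

Let $E$ be a link exterior. In each complementary solid torus, take a smaller concentric solid torus and join it to $E$ by a thickened arc through the shell $T^2\times[0,1]$ between them. Choose the arc so that its exterior in the shell has incompressible boundary. Such arcs exist by Myers (1993, Theorem 1.1).

The resulting region $E^+$ is the boundary connected sum of $E$ with one solid torus per boundary component. Every component of $(E^+)^c$ has incompressible boundary.

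A splitting $\mathcal H$ of $E$ with $\partial E$ on its first side gives a splitting $\mathcal H^+$ of $E^+$: keep the edges of the spine, and replace $\partial E$ by $\partial E^+$. The genus grows by the number of link components. Cutting along the meridian disks of the new solid tori recovers $\mathcal H$. In particular, $\mathcal K^+$ has genus five and retains the null-homotopic loop edge.

**Lemma 3.5.** *Let $\mathcal C$ be the connected sum of $\mathcal K^+$ and six further copies of $\mathcal K^+$ with their sides exchanged. This genus $35$ splitting has a virtual handle.*

*Proof.* Lift loops in the spines to the universal cover of the manifold, so that each edge has a coefficient in $\Lambda$. Let $\lambda(d,e)$ be the coefficient of $e$ in $m_d$. This is the equivariant intersection number of the corresponding meridian curves on the Heegaard surface. The coefficient of $d$ in $m_e$ is therefore $\overline{\lambda(d,e)}$.

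Meridian disks form the basis dual to the edges, which gives the usual handle slide rule. Suppose $d$ is replaced by $ud$, where $u$ has class $g\in\pi$ and coefficients $u_{d'}$. Then row $d$ of $\lambda$ is multiplied by $g$, and $\overline{u_{d'}}$ times this new row is subtracted from each other row $d'$.

The first summand provides a null-homotopic loop $y\subset\Gamma$, and loops $d_1,\dots,d_5\subset\Delta$ that generate its fundamental group. The other summands provide null-homotopic loops $z,z_1,\dots,z_5\subset\Delta$. Column $y$ of $\lambda$ vanishes outside the rows $d_i$. Since $y$ is null-homotopic in the first summand, $[y]=\sum_i\rho_i[m_{d_i}]$ for some $\rho_i$ in the group ring of that summand. Thus
$$\sum_i\rho_i\,\lambda(d_i,y)=1 .$$

First replace each $z_i$ by $d_iz_i$. Column $y$ is unchanged, and the new loops $z_i$ generate the group of the first summand.

Next choose a product $u_i$ of conjugates of $z^{\pm1}$ by words in these new loops, with $z$-coefficient $-\overline{\rho_i}$. Its other coefficients vanish, because $z$ is null-homotopic. Replacing $d_i$ by $u_id_i$ adds $\rho_i$ times row $d_i$ to row $z$. After doing this for all $i$, we have $\lambda(z,y)=1$.

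The lifts of $y$ are loops, so
$$R^{\rm ab}=H_1(\tilde\Gamma)=H_1(\widetilde{\Gamma\setminus y})\oplus\Lambda[y].$$
Hence $[m_z]=[u]+[y]$ for a loop $u$ in $\Gamma\setminus y$ that is null-homotopic in the manifold. Replacing $y$ by $uy$ gives $[m_z]=[y]$.

The coefficient of $z$ in $m_y$ is now $1$, so the same kind of slide of $z$ gives $[m_y]=[z]$. This last slide keeps the meridian disk of $z$ and changes its base path only by a null-homotopic loop. It therefore preserves $[m_z]=[y]$. ∎

### 3.4 Counting handles

A system of essential spheres and disks is *aligned* with a Heegaard surface if each member meets the surface in at most one circle, and the resulting annuli are vertical. We use two theorems on compact orientable 3-manifolds.

- Every system can be aligned by an isotopy (Scharlemann, 2024, Theorem 1.3).
- Two properly isotopic aligned systems are related by isotopies through aligned systems, eyeglass twists and bubble moves (Freedman & Scharlemann, 2024, Theorem 1.6).

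An eyeglass twist is a particular homeomorphism preserving the splitting. A bubble move passes a summand $\mathcal T$ through a member of the system. Below, $\cong$ denotes homeomorphism of splittings.

**Lemma 3.6.** *Let $\mathcal H_1,\mathcal H_2$ be splittings of equal genus of a nontrivial knot exterior $E$, with $\partial E$ on the first side.*

*(a) If $\mathcal H_1^+\#n\mathcal C\#s\mathcal T\cong\mathcal H_2^+\#n\mathcal C\#s\mathcal T$, then $\mathcal H_1^+\#s\mathcal T\cong\mathcal H_2^+\#s\mathcal T$.*

*(b) The latter implies $\mathcal H_1\#s\mathcal T\cong\mathcal H_2\#s\mathcal T$.*

*Proof.* (a) Every splitting of $K^+$ with all boundary on one side has genus at least five. To see this, align the two meridian disks, cut along them, and apply Lemma 3.4(b).

Let $g_0$ be the genus of $\mathcal H_i^+$. Fix either of the two large splittings, of genus $g_0+35n+s$. Call a system of essential spheres *complete* if it cuts the manifold into punctured irreducible pieces.

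Align a complete system, cut along it and cap off. We obtain splittings of $E^+$, of $7n$ copies of $K^+$, and possibly of some 3-spheres. Their genera add up to $g_0+35n+s$. Each copy of $K^+$ has all its boundary on one side, so the splitting of $E^+$ has genus at most $g_0+s$. Stabilize it to genus exactly $g_0+s$.

We claim that the homeomorphism type of the result does not depend on the choices. Isotopies through aligned systems and eyeglass twists preserve the pieces. A bubble move at most stabilizes or destabilizes the splitting of $E^+$. So the result depends only on the isotopy class of the system.

If one complete system contains another, align the larger one. The two splittings of $E^+$ then differ by sums with splittings of $S^3$. These sums are stabilizations by Waldhausen's theorem, so the results agree.

Any two complete systems are connected by such inclusions and by isotopies, as in the standard proof of uniqueness of prime decomposition (Hatcher, Theorem 1.5). Namely, surger a sphere of the first system along an innermost disk of the second, add the resulting essential spheres, and delete the original sphere. This preserves completeness and reduces the intersection. Once the systems are disjoint, pass through their union.

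The claim follows. For the defining system of the $i$-th sum, the result is $\mathcal H_i^+\#s\mathcal T$. This proves (a).

(b) The manifold $E^+$ is obtained by attaching one 1-handle to an irreducible manifold with incompressible boundary. Its cocore is the unique nonseparating disk up to isotopy. Aligning this disk and cutting gives a splitting of $E$.

The homeomorphism type of that splitting is independent of the alignment. Indeed, both sides of the disk belong to the same piece, so a bubble move only relocates a stabilization. Applied to $\mathcal H_i^+\#s\mathcal T$, this operation gives $\mathcal H_i\#s\mathcal T$. ∎

### 3.5 Proof of Theorem 3.1

Fix $k\ge2$. We use the following known results on the Hempel distance of a splitting.

- Some nontrivial knot exterior $E$ has a genus $k$ splitting $\mathcal H$ of distance greater than $4k$ (Minsky et al., 2007).
- At this distance, every genus $k$ splitting of $E$ is isotopic to $\mathcal H$ (Scharlemann & Tomova, 2006; see also Johnson, 2008a, Corollary 20).
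- The boundary stabilization $\mathcal H_2$ of $\mathcal H$ has genus $k+1$. At this distance, every common stabilization of $\mathcal H$ and $\mathcal H_2$ has genus at least $2k$ (Johnson, 2008a, Theorem 2).

Put $\mathcal H_1=\mathcal H\#\mathcal T$, and order all sides so that the first contains $\partial E$. By the second fact, every homeomorphism of $E$ preserves the stabilizations of $\mathcal H$ up to isotopy. By the third, $\mathcal H_1\#s\mathcal T\cong\mathcal H_2\#s\mathcal T$ then requires $s\ge k-1$.

Let $n$ be the least integer with $\mathcal H_1^+\#n\mathcal T\cong\mathcal H_2^+\#n\mathcal T$. It exists by the Reidemeister–Singer theorem, and Lemma 3.6(b) gives $n\ge k-1$. After replacing $\mathcal H_2^+$ by a homeomorphic copy, these two stabilizations are isotopic. Proposition 3.3 and Lemma 3.5 give
$$(V_1,W_1):=\mathcal H_1^+\#n\mathcal C\ \preceq\ \mathcal H_2^+\#n\mathcal C=:(V_2,W_2).$$
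We place the splittings in this nested position. Their genus is
$$g=k+2+35n\le36n+3<40n .$$

The underlying manifold $M$ is a connected sum of $E^+$ and copies of $K^+$. So it embeds in $S^3$ with every complementary piece having incompressible boundary. Let $Z$ be the union of the pieces adjacent to $\partial_-V_1=\partial_-V_2$, and put
$$P=V_1\cup Z,\qquad G=V_2\cup Z .$$
Their boundaries are the two Heegaard surfaces. The deformation retractions $V_2\to V_1$ and $W_1\to W_2$ extend by the identity over the complementary pieces. Thus $(P,G)$ is strict.

Add $s$ trivial handles to each region, which stabilizes both splittings $s$ times. Suppose that a homeomorphism of $S^3$ carries one resulting region to the other. These regions and their complements are irreducible, since their boundaries are connected.

An irreducible manifold has a unique *characteristic compression body* up to isotopy (Bonahon, 1983, Theorem 2.1). This is the compression body whose positive boundary is the boundary of the manifold, whose negative boundary has no spheres, and whose complement has incompressible boundary. By our choice of embedding, the characteristic compression bodies here are the stabilized $V_i$ and $W_i$.

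The homeomorphism can therefore be adjusted to give
$$\mathcal H_1^+\#n\mathcal C\#s\mathcal T\cong\mathcal H_2^+\#n\mathcal C\#s\mathcal T .$$
Lemma 3.6(a) and the minimality of $n$ imply $s\ge n>g/40$.

Finally, every closed smooth surface in $\mathbb R^3$ is ambient isotopic to a union of grid squares (Boege et al., 2011). Put the point at infinity outside $G$, smooth $\partial P\sqcup\partial G$, and apply this fact. Then $P$ and $G$ are voxel sets with disjoint manifold boundaries, and thickening only adds collars. Letting $k$ grow completes the proof. ∎

The distance results are needed only for the linear bound. For a non-isotopic strict pair, any two non-homeomorphic splittings of equal genus of a knot exterior suffice. The genus two splittings of the $(5,7)$ torus knot exterior provide them (Boileau et al., 1988).

## 4 Conclusion

In 3D, homotopy equivalence between intersection and union, imposed on both phases, determines the embedding of a segmentation up to trivial handles. For labels satisfying Theorem 2.3(c), any loss that certifies strictness also certifies ambient isotopy.

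For arbitrary labels this fails. In Theorem 3.1, the foreground and background inclusion diagrams of $(P,G)$ map by homotopy equivalences to those of the perfect prediction $(G,G)$. Betti number errors, Betti matching, DIU and all other homotopy invariants of these diagrams therefore give the two predictions the same score.

**Limitations and future work.** We describe the guarantee but do not give an efficient test for it, or an upper bound on the number of handles. Our counterexamples have non-free fundamental groups in both phases. We do not know whether strictness implies isotopy for every handlebody foreground, that is, for arbitrarily knotted vessel networks.
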